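# Transductive Active Learning: Exact Limits and the Value of Off-Target Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transductive active learner observes a function within a sample space $\mathcal S$ in order to predict it on a target space $\mathcal A$. We determine exactly how much it gains from knowing $\mathcal A$, for the Gaussian kernel in every dimension and for target regions $\mathcal A\subseteq\mathcal S$. Compared with learning all of $\mathcal S$, an optimal learner asymptotically needs a fraction $\mu_{\mathcal S}(\mathcal A)$ of the samples, where $\mu_{\mathcal S}$ is the equilibrium measure of $\mathcal S$. The whole saving depends on a vanishing fraction of samples taken *outside* the target, and we find the exact trade-off between their number and the saving. Of the two standard greedy rules, variance minimization (VTL) attains the optimal constant for its criterion, while information maximization (ITL) attains none of the saving. On an unbounded sample space, off-target data improves the rate itself.

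## 1 Introduction

A learner who knows where its predictions will be used should need less data than one who must predict everywhere. Hübotter et al. (2024) study this idea as *transductive active learning* (TAL). For two greedy rules, and under a submodularity assumption, their Theorem 3.3 bounds the posterior variance after $n$ observations by
$$\sigma_n^2(x)\le C'\gamma_{\mathcal A,\mathcal S}(n)/n,\qquad x\in\mathcal A\cap\mathcal S.\tag{1}$$
Here $\gamma_{\mathcal A,\mathcal S}(n)$ is the most information that $n$ observations in $\mathcal S$ can carry about the targets. Their experiments with the Gaussian kernel show that TAL beats uncertainty sampling on $\mathcal S$, and that it also beats uncertainty sampling on $\mathcal A$.

Bound (1) does not explain these effects when $\mathcal A$ is a region. The function is analytic, so its values on $\mathcal A$ determine it everywhere, and $\gamma_{\mathcal A,\mathcal S}(n)$ does not depend on $\mathcal A$. This leaves the question:

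> *How many samples can transduction save, and where do the useful samples lie?*

We answer it for the Gaussian kernel, with matching upper and lower bounds that include the leading constants.

- **Optimal designs (Section 3.1).** Bound (1) can be improved by a factor of order $\log n$ and no more. The optimal constant is the equilibrium measure of the target. We determine the constant for every budget of off-target samples on the relevant scale, including the threshold below which they have no first-order value.
- **Greedy rules (Section 3.2).** VTL is asymptotically optimal, with no submodularity assumption. ITL performs like uncertainty sampling on $\mathcal S$, already with polylogarithmically many targets.
- **Unbounded sample spaces (Section 3.3).** On $\mathbb R^d$, VTL attains the optimal constant at a rate that no design confined to a bounded set can match.

## 2 Problem Setting

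Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$ with $k(x,x')=\exp(-\|x-x'\|^2/2)$. Other lengthscales reduce to this case by rescaling coordinates. An observation at $x$ returns $y_x=f_x+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\rho^2)$ and $\rho>0$.

A *body* is a finite union of compact convex subsets of $\mathbb R^d$, each with non-empty interior. The target space $\mathcal A$ is a body. So is the sample space $\mathcal S\supseteq\mathcal A$, except in Section 3.3.

A *design* is a finite multiset $X\subseteq\mathcal S$, and $\sigma_X^2(x)$ is the posterior variance of $f_x$ after observing $X$. This variance depends only on the locations, so a lower bound over designs applies to every run of every adaptive algorithm. We consider two criteria,
$$\max_{x\in\mathcal A}\sigma_X^2(x)\qquad\text{and}\qquad U(X)=\int\sigma_X^2\,dP .$$
The target distribution $P$ is supported on $\mathcal A$ and has a density $p$ that is continuous and positive on $\mathcal A$. All asymptotics are for $n\to\infty$ with $d,\rho,\mathcal A,\mathcal S,P$ fixed. We write
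$$N=\frac{\log n}{\log\log n},\qquad D_n=\frac{N^d}{d!}.$$

**Background on equilibrium measures.** For a body $\mathcal K$ and a continuous $Q:\mathcal K\to[0,\infty)$, the *extremal function* on $\mathbb C^d$ is
$$V_{\mathcal K,Q}(z)=\sup\Big\{\tfrac1M\log|q(z)|:\ M\ge1,\ \deg q\le M,\ |q|\le e^{MQ}\text{ on }\mathcal K\Big\},$$
where $q$ ranges over complex polynomials. The *equilibrium measure* $\mu_{\mathcal K,Q}$ is the Monge–Ampère measure $(dd^cV_{\mathcal K,Q})^d$, normalized to mass one. It is supported on $\mathcal K$. We omit $Q$ when $Q=0$.

For a box, $\mu_{\mathcal K}$ is a product of arcsine laws. In particular, for $\mathcal K=[-R,R]^d$ and real $x$ (Siciak, 1981; Bedford & Taylor, 1986),
$$\frac{d\mu_{\mathcal K}}{dx}=\prod_{i=1}^d\frac1{\pi\sqrt{R^2-x_i^2}},\qquad V_{\mathcal K}(x)=\operatorname{arccosh}\max\{1,\|x\|_\infty/R\}.\tag{2}$$

### 2.1 Algorithms

Let $\mathcal D_j$ denote the first $j$ observations, $X_j$ their locations, and $\sigma_j^2=\sigma_{X_j}^2$. The two rules analyzed by Hübotter et al. go back to MacKay (1992), Seo et al. (2000) and Yu et al. (2006):
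$$x_{j+1}\in\arg\min_{x\in\mathcal S}U(X_j\cup\{x\}),\tag{VTL}$$
$$x_{j+1}\in\arg\max_{x\in\mathcal S}\mathrm I(f_{\mathcal A};y_x\mid\mathcal D_j)=\arg\max_{x\in\mathcal S}\frac{\sigma_j^2(x)+\rho^2}{\operatorname{Var}(f_x\mid f_{\mathcal A},\mathcal D_j)+\rho^2}.\tag{ITL}$$
Ties are broken arbitrarily.

## 3 Main Results

All proofs are in Appendix B.

### 3.1 Optimal Designs

For $t\in[0,\infty]$, let $\mathrm{OPT}(n,t)$ be the infimum of $\max_{\mathcal A}\sigma_X^2$ over designs with at most $n$ points, of which at most $ne^{-2tN}$ lie outside $\mathcal A$. Thus $t=0$ is unconstrained TAL, and $t=\infty$ forbids off-target samples.

**Theorem 3.1 (Optimal variance).** *Let $Q_t=\min\{V_{\mathcal A},t\}$ on $\mathcal S$ and $\kappa(t)=\mu_{\mathcal S,Q_t}(\mathcal A)$. If $t=0$, assume $\mu_{\mathcal S}(\partial\mathcal A)=0$, which holds whenever $\mathcal S$ is a box. Then*
$$\mathrm{OPT}(n,t)=\big(\kappa(t)+o(1)\big)\frac{\rho^2D_n}{n}.$$
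*Moreover, $\kappa(0)=\mu_{\mathcal S}(\mathcal A)$, and $\kappa(t)=1$ if and only if $t\ge t^\star:=\max_{\mathcal S}V_{\mathcal A}$.*

Since $D_n$ is slowly varying, ratios of these constants are also asymptotic ratios of sample sizes. The inductive problem $\mathcal A=\mathcal S$ has constant $1$. Transduction therefore multiplies the required sample size by exactly $\mu_{\mathcal S}(\mathcal A)$.

Moving all samples into the target saves nothing to first order, because $\kappa(\infty)=1$. A saving appears once the off-target budget passes the scale $ne^{-2t^\star N}$.

The mechanism is as follows. Give a sample at $x$ the *leverage* $\sigma_X^2(x)/\rho^2$. For a design that covers a region even thinly, the leverages sum to about $D_n$. Their spatial distribution is the equilibrium measure of that region, whatever the distribution of the samples (Proposition B.4). Thin coverage of $\mathcal S$ thus moves a share $1-\mu_{\mathcal S}(\mathcal A)$ of the leverage off the target. The remaining share can be spread over $n-o(n)$ samples.

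### 3.2 Greedy Rules

**Theorem 3.2 (VTL is optimal).** *Let $\mathcal S$ be a box with equilibrium density $m_{\mathcal S}$, and let $b=\int\sqrt{p\,m_{\mathcal S}}\,dx$. The designs $X_n$ of VTL satisfy*
$$U(X_n)\ \sim\ \inf_{X\subseteq\mathcal S,\,|X|=n}U(X)\ \sim\ b^2\,\frac{\rho^2D_n}{n}.$$
*Their empirical distributions converge weakly to the law with density $\sqrt{p\,m_{\mathcal S}}/b$. In particular, VTL takes $o(n)$ samples outside $\mathcal A$.*

The number $b$ is the Bhattacharyya coefficient of $P$ and $\mu_{\mathcal S}$. By Cauchy–Schwarz, $b^2\le\mu_{\mathcal S}(\mathcal A)$.

**Theorem 3.3 (ITL gains nothing).** *Let $\mathcal S$ be a box and fix a closed cube $\mathcal B\subseteq\mathcal A$. For each $n$, let $\mathcal A_n\subseteq\mathcal A$ be a closed set such that $\mathcal A_n\cap\mathcal B$ is a $(\log n)^{-2}$-net of $\mathcal B$. Let $X_n$ result from $n$ rounds of ITL with target space $\mathcal A_n$. Then the empirical distribution of $X_n$ converges weakly to $\mu_{\mathcal S}$, and*
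$$\max_{\mathcal A_n}\sigma_{X_n}^2\ \sim\ \max_{\mathcal S}\sigma_{X_n}^2\ \sim\ U(X_n)\ \sim\ \frac{\rho^2D_n}{n}.$$

This covers $\mathcal A_n=\mathcal A$, where ITL is exactly uncertainty sampling and its objective is submodular. It also covers finite grids of $O(\log^{2d}n)$ targets. The proof gives $\gamma_{\mathcal A,\mathcal S}(n)\sim D_n\log n/(2d+2)$, so (1) exceeds the optimal rate by a factor of order $\log n$.

### 3.3 Unbounded Sample Spaces

The constant $\mu_{\mathcal S}(\mathcal A)$ tends to zero as the box $\mathcal S$ grows. In the limit, the rate changes.

**Theorem 3.4 (A faster rate).** *Let $\mathcal S=\mathbb R^d$ and $E_n=(\log n/2\pi)^{d/2}/\Gamma(d/2+1)$. The designs $X_n$ of VTL satisfy*
$$U(X_n)\ \sim\ \inf_{X\subseteq\mathbb R^d,\,|X|=n}U(X)\ \sim\ \Big(\int\sqrt p\,dx\Big)^2\frac{\rho^2E_n}{n}.$$

By Theorem 3.2, designs confined to any fixed bounded set are worse by a factor of order at least $(\sqrt{\log n}/\log\log n)^d$.

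### 3.4 An Example

**How large are the gaps?** Let $\mathcal A=[-r,r]^d$ and $\mathcal S=[-R,R]^d$, with $P$ uniform. By (2), the constants multiplying $\rho^2D_n/n$ are as follows.

| Design | Maximum variance on $\mathcal A$ | Mean variance on $\mathcal A$ |
|---|---|---|
| ITL, or uncertainty sampling on $\mathcal S$ | $1$ | $1$ |
| Best design inside $\mathcal A$ | $1$ | $(0.913\ldots)^d$ |
| Best design in $\mathcal S$ | $\big(\frac2\pi\arcsin\frac rR\big)^d$ | $b^2\le\big(\frac2\pi\arcsin\frac rR\big)^d$, attained by VTL |

The threshold is $t^\star=\operatorname{arccosh}(R/r)$. For $d=2$ and $R=3r$, ITL asymptotically needs more than 21 times as many samples as VTL to reach the same mean variance. The gap grows exponentially with $d$.

## 4 Related Work

**Guarantees for TAL.** Hübotter et al. (2024) prove (1) and observe empirically that off-target points are useful under the Gaussian kernel. Mussmann (2026) shows, without submodularity, that greedy variance minimization in Bayesian linear regression is within a factor $h+1.582$ of the optimal risk. The maximal initial leverage $h$ corresponds to $\rho^{-2}$ here, and linear dependence on it is necessary in the worst case. Theorems 3.2 and 3.4 give the factor $1+o(1)$ in our setting and evaluate the optimum. Lemma B.7 combines Mussmann's reciprocal-risk potential with the approximation argument of Barron et al. (2008).

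**Polynomial designs.** Lemma B.3 is the equivalence argument of Kiefer & Wolfowitz (1960), and uncertainty sampling is a regularized form of the algorithm of Wynn (1970). Limit designs for high-degree polynomial regression on an interval, including the integrated-variance criterion, go back to Kiefer & Studden (1976) and Studden (1977). Bloom et al. (2010) prove that D-optimal polynomial designs converge to the equilibrium measure in any dimension.

The deep input to that work and to ours is the equidistribution theorem of Berman, Boucksom & Witt Nyström (2011). The last step of Proposition B.4 is a version of their result for varying measures. Our contribution is to transfer it to Gaussian process posteriors and derive the transductive optimum, the off-target trade-off, and the exact behavior of both greedy rules.

**The Gaussian kernel.** The scale $\log n/\log\log n$ is classical in eigenvalue asymptotics (Widom, 1964) and appears in recent information gain bounds (Iwazaki, 2026). Platte & Driscoll (2005) apply potential theory to noise-free Gaussian interpolation, and Karvonen & Oates (2026) discuss the global extrapolation that this kernel implies. Pauwels et al. (2018) relate leverage scores to Christoffel functions for finitely smooth kernels. The bandwidth $\sqrt{2\log n}$ used for Theorem 3.4 is that of the equivalent kernel of Sollich & Williams (2004).

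## 5 Conclusion

For the Gaussian kernel, the value of knowing the target region is its equilibrium measure within the sample space. Realizing this value requires off-target data, and VTL realizes it while ITL does not.

Our results are asymptotic. We do not bound the $o(1)$ terms, and we expect them to decay very slowly. We also do not treat other kernels or targets outside $\mathcal S$.

# Appendices

## A Background

### A.1 Design Measures

Let $\mathcal H$ be the RKHS of $k$, with norm $\|\cdot\|_{\mathcal H}$. Write $k_x=k(x,\cdot)$ and $v(x)=e^{-\|x\|^2/2}$. The functions $\phi_\alpha(x)=v(x)x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).

For a finite measure $\xi$, define
$$T_\xi=\rho^{-2}\int k_x\otimes k_x\,d\xi(x),\qquad \mathcal E_\xi(g)=\|g\|_{\mathcal H}^2+\rho^{-2}\int g^2\,d\xi,$$
$$\sigma_\xi^2(x)=\langle k_x,(I+T_\xi)^{-1}k_x\rangle=\sup_{\mathcal E_\xi(g)\le1}g(x)^2=\sup_{g\in\mathcal H}\big[2g(x)-\mathcal E_\xi(g)\big].\tag{3}$$
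If $\xi=\xi_X$ is the counting measure of a design, then $\sigma_\xi^2=\sigma_X^2$. Increasing $\xi$ can only decrease $\sigma_\xi^2$.

The *leverage measure* is $\ell_\xi=\rho^{-2}\sigma_\xi^2\,\xi$. Its total mass is $\operatorname{tr}T_\xi(I+T_\xi)^{-1}$.

The functional $\Phi(\xi)=\log\det(I+T_\xi)$ is concave, and its derivative in direction $\xi'$ is $\rho^{-2}\int\sigma_\xi^2\,d\xi'$. It is weakly continuous on measures of fixed mass on a compact set, because $x\mapsto k_x\otimes k_x$ is continuous in trace norm. For a design, $\Phi(\xi_X)=2\,\mathrm I(f;y_X)$.

### A.2 Pluripotential Theory

Let $\Pi_M$ be the space of real polynomials of total degree at most $M$, and $J_M=\binom{M+d}{d}$ its dimension. We use three published results. In each, $\mathcal K$ is a body and $Q\ge0$ is continuous.

**Fact A.1** (Siciak, 1981). *The function $V_{\mathcal K,Q}$ is continuous and plurisubharmonic on $\mathbb C^d$, and $V_{\mathcal K,Q}(z)-\log(1+\|z\|)$ is bounded.*

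Directly from the definition, $V_{\mathcal K,Q}\ge0$ everywhere, $V_{\mathcal K,Q}\le Q$ on $\mathcal K$, and
$$|q(z)|\le e^{MV_{\mathcal K}(z)}\max_{\mathcal K}|q|\qquad(q\in\Pi_M,\ z\in\mathbb C^d).\tag{4}$$

**Fact A.2** (a case of the domination principle; Bedford & Taylor, 1988). *If $\mathcal K'$ is a body and $V_{\mathcal K'}\le V_{\mathcal K,Q}$ on the support of $\mu_{\mathcal K,Q}$, then the inequality holds on $\mathbb C^d$.*

For a basis $(q_i)$ of $\Pi_M$ and $z\in\mathcal K^{J_M}$, put
$$W_M(z)=\det\big(q_i(z_j)\big)^2\prod_je^{-2MQ(z_j)}.$$
The ratio $W_M(z)/\max W_M$ does not depend on the basis.

**Fact A.3** (equidistribution of asymptotically Fekete arrays; Berman et al., 2011; see also Levenberg, 2010). *For every $\varphi\in C(\mathcal K)$ and $\eta>0$ there is an $\epsilon>0$ such that, for all large $M$,*
$$W_M(z)\ge e^{-\epsilon MJ_M}\max W_M\quad\Longrightarrow\quad\Big|\frac1{J_M}\sum_j\varphi(z_j)-\int\varphi\,d\mu_{\mathcal K,Q}\Big|\le\eta.$$

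The usual statement is that arrays with $W_M(z)\ge e^{-o(MJ_M)}\max W_M$ equidistribute. The form above is equivalent to it by a diagonal argument.

## B Proofs

The proofs are organized as follows.

1. Section B.1 compares $\mathcal H$ with polynomials and bounds the total leverage.
2. Section B.2 proves that the distribution of leverage is rigid.
3. Sections B.3–B.6 prove Theorems 3.1–3.4.
4. Section B.7 contains two elementary facts.

Constants $C$ may change from line to line and do not depend on $n$ or $M$. Every power of $\log n$ is $e^{o(N)}$. Since $N\log N=\log n-N\log\log\log n$, we have for all fixed $c,C>0$:
$$M=\lfloor cN\rfloor\ \Longrightarrow\ C^M=n^{o(1)},\quad M!=n^{c+o(1)},\quad J_M\sim c^dD_n;\tag{5}$$
$$M=\lfloor N\rfloor\ \Longrightarrow\ C^MM!=o(n).\tag{6}$$

### B.1 Polynomial Approximation and Total Leverage

**Lemma B.1.** *There is a constant $C$ such that the following hold for all $M\ge1$.*

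*(i) On $\mathcal S$ we have $\sum_{|\alpha|>M}\phi_\alpha^2\le C^M/M!$. Hence each $g\in\mathcal H$ can be written as $g=vq+g^\perp$, with $q\in\Pi_M$ and $\max_{\mathcal S}(g^\perp)^2\le\|g\|_{\mathcal H}^2\,C^M/M!$.*

*(ii) Each $q\in\Pi_M$ satisfies $\|vq\|_{\mathcal H}^2\le C^MM!\max_{\mathcal S}q^2$.*

*Proof.* (i) With $u=\|x\|^2$, the sum equals $e^{-u}\sum_{j>M}u^j/j!\le u^{M+1}/(M+1)!$. For the second claim, truncate the expansion of $g$ and apply Cauchy–Schwarz.

(ii) Write $q=\sum q_\alpha x^\alpha$. Cauchy's estimate on the unit polydisc and (4) give $|q_\alpha|\le C^M\max_{\mathcal S}|q|$. Finally, $\|vq\|_{\mathcal H}^2=\sum\alpha!\,q_\alpha^2$, with $\alpha!\le M!$ and at most $C^M$ terms. ∎

**Lemma B.2.** *Uniformly over measures $\xi$ on $\mathcal S$ of mass $O(n)$, we have $\ell_\xi(\mathcal S)\le(1+o(1))D_n$.*

*Proof.* Fix $\delta>0$ and let $M=\lfloor(1+\delta)N\rfloor$. Compute the trace of $T_\xi(I+T_\xi)^{-1}$ in the basis $(\phi_\alpha)$. Bound the operator by $I$ for $|\alpha|\le M$, and by $T_\xi$ otherwise. By Lemma B.1(i) and (5),
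$$\ell_\xi(\mathcal S)\le J_M+O(n)\,n^{-1-\delta+o(1)}=\big((1+\delta)^d+o(1)\big)D_n .$$
Let $\delta\to0$. ∎

**Lemma B.3.** *Let $\zeta$ be a finite measure on $\mathcal S$, let $\mathcal K\subseteq\mathcal S$ be a body, and let $m>0$. There is a measure $\xi$ on $\mathcal K$ of mass $m$ with*
$$\max_{\mathcal K}\sigma_{\zeta+\xi}^2\le\rho^2\,\ell_{\zeta+\xi}(\mathcal K)/m .$$

*Proof.* Let $\xi$ maximize $\Phi(\zeta+\cdot)$ among such measures. For $x\in\mathcal K$, the derivative in direction $m\delta_x-\xi$ is non-positive. Hence $m\sigma_{\zeta+\xi}^2(x)\le\int\sigma_{\zeta+\xi}^2\,d\xi\le\rho^2\ell_{\zeta+\xi}(\mathcal K)$. ∎

When $\zeta=0$, we call this $\xi$ a *cover of $\mathcal K$ of mass $m$*. By Lemma B.2, a cover of mass $m\le n$ satisfies
$$\max_{\mathcal K}\sigma_\xi^2\le e^{o(N)}/m.\tag{7}$$

### B.2 Rigidity of Leverage

**Proposition B.4.** *Let $Q\ge0$ be continuous on the body $\mathcal S$. Suppose that measures $\xi_n$ on $\mathcal S$ satisfy*
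$$\int e^{2NQ}\,d\xi_n=O(n),\qquad \max_{\mathcal S}e^{-2NQ}\sigma_{\xi_n}^2\le e^{o(N)}/n.\tag{8}$$
*Then $\ell_{\xi_n}/D_n\to\mu_{\mathcal S,Q}$ weakly, and $\operatorname{tr}T_{\xi_n}(I+T_{\xi_n})^{-2}=o(D_n)$.*

The sequence is arbitrary, so the conclusions hold uniformly over any family that satisfies (8) uniformly.

*Proof.* Write $\xi=\xi_n$, $M=\lfloor N\rfloor$ and $J=J_M\sim D_n$. For $q\in\Pi_M$, let $\|q\|_Q=\max_{\mathcal S}|q|e^{-MQ}$.

*Step 1: the prior is negligible on $v\Pi_M$.* By (3) and (8),
$$\|q\|_Q^2\le e^{o(N)}\mathcal E_\xi(vq)/n.\tag{9}$$
Lemma B.1(ii) gives $\|vq\|_{\mathcal H}^2\le C^MM!\,\|q\|_Q^2$, because $Q$ is bounded. By (6) and (9), there are $\epsilon_n\to0$ with
$$\|vq\|_{\mathcal H}^2\le\epsilon_n\,\mathcal E_\xi(vq)\qquad\text{for all }q\in\Pi_M.\tag{10}$$
By the min–max principle, at least $J$ of the eigenvalues $u_i\in[0,1]$ of $T_\xi(I+T_\xi)^{-1}$ are at least $1-\epsilon_n$. Together with Lemma B.2, this proves the second claim:
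$$\operatorname{tr}T_\xi(I+T_\xi)^{-2}=\sum u_i-\sum u_i^2\le(1+o(1))D_n-(1-\epsilon_n)^2J=o(D_n).$$

*Step 2: reduction to polynomials.* Let $\tau=\rho^{-2}v^2\xi/n$. By (10),
$$(1-\epsilon_n)\,\mathcal E_\xi(vq)\le n\int q^2\,d\tau.\tag{11}$$
With (9), this gives $\|q\|_Q^2\le e^{o(N)}\int q^2d\tau$. So $\Pi_M$ has a basis $q_1,\dots,q_J$ that is orthonormal in $L^2(\tau)$. The function
$$\Lambda(x)=\sum_iq_i(x)^2=\max_{q\ne0}\frac{q(x)^2}{\int q^2d\tau}$$
satisfies $\Lambda e^{-2MQ}\le e^{o(N)}$ on $\mathcal S$.

By (3) and (11), $\sigma_\xi^2\ge(1-\epsilon_n)v^2\Lambda/n$, and so $\ell_\xi\ge(1-\epsilon_n)\Lambda\tau$. The measure $\Lambda\tau$ has mass $J$, while $\ell_\xi$ has mass at most $(1+o(1))J$. Hence $\ell_\xi/D_n-\Lambda\tau/J\to0$ in total variation.

*Step 3: equidistribution.* Draw $z\in\mathcal S^J$ with density $\det(q_i(z_j))^2/J!$ with respect to $\tau^{\otimes J}$. By orthonormality this is a probability density, and each $z_j$ has law $\Lambda\tau/J$.

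Define $W_M$ using the basis $(q_i)$. Hadamard's inequality gives
$$\max W_M\le\big(\max_{\mathcal S}\Lambda e^{-2MQ}\big)^J\le e^{o(MJ)}.$$
For fixed $\epsilon>0$, the first condition in (8) gives
$$\mathbb P\big(W_M(z)\le e^{-\epsilon MJ/2}\big)\le e^{-\epsilon MJ/2}\Big(\int e^{2MQ}d\tau\Big)^J\le\big(Ce^{-\epsilon M/2}\big)^J\to0 .$$
So $W_M(z)\ge e^{-\epsilon MJ}\max W_M$ with probability tending to one. By Fact A.3, for each $\varphi\in C(\mathcal S)$ the average $J^{-1}\sum_j\varphi(z_j)$ tends to $\int\varphi\,d\mu_{\mathcal S,Q}$ in probability. Taking expectations shows that $\Lambda\tau/J\to\mu_{\mathcal S,Q}$ weakly. ∎

### B.3 Proof of Theorem 3.1

**Lemma B.5.** *If $\max_{\mathcal A}\sigma_{\xi_n}^2\le e^{o(N)}/n$, then $\sigma_{\xi_n}^2\le e^{2NV_{\mathcal A}+o(N)}/n$ uniformly on $\mathcal S$.*

*Proof.* Let $\mathcal E_{\xi_n}(g)\le1$ and fix $\delta>0$. Write $g=vq+g^\perp$ with $M=\lfloor(1+\delta)N\rfloor$. By Lemma B.1(i) and (5), $\max_{\mathcal S}(g^\perp)^2\le1/n$ for large $n$. Since $\max_{\mathcal A}g^2\le e^{o(N)}/n$, also $\max_{\mathcal A}q^2\le e^{o(N)}/n$. By (4), $g^2\le e^{2(1+\delta)NV_{\mathcal A}+o(N)}/n$ on $\mathcal S$. As $V_{\mathcal A}$ is bounded on $\mathcal S$, we may let $\delta\to0$. ∎

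*Proof of Theorem 3.1.* First let $t<\infty$. Put $m=ne^{-2tN}=n^{1-o(1)}$ and fix $\delta\in(0,1/3)$. Let $\zeta=\zeta_{\mathcal A}+\zeta_{\mathcal S}$, where $\zeta_{\mathcal A}$ is a cover of $\mathcal A$ of mass $\delta n$ and $\zeta_{\mathcal S}$ is a cover of $\mathcal S$ of mass $\delta m$.

We claim that every sequence of measures $\xi$ with $\xi(\mathcal S)\le n$ and $\xi(\mathcal S\setminus\mathcal A)\le m$ satisfies
$$\ell_{\zeta+\xi}(\mathcal A)/D_n\to\kappa(t).\tag{12}$$

Since $Q_t=0$ on $\mathcal A$ and $Q_t\le t$ elsewhere, $\int e^{2NQ_t}d(\zeta+\xi)\le4n$. Apply (7) to both covers, and Lemma B.5 to $\zeta_{\mathcal A}$. This gives, on $\mathcal S$,
$$\sigma_{\zeta+\xi}^2\le\min\{\sigma_{\zeta_{\mathcal A}}^2,\sigma_{\zeta_{\mathcal S}}^2\}\le e^{2NQ_t+o(N)}/n.\tag{13}$$
By Proposition B.4, $\ell_{\zeta+\xi}/D_n\to\mu_{\mathcal S,Q_t}$ weakly.

For $t=0$, (12) now follows from $\mu_{\mathcal S}(\partial\mathcal A)=0$. For $t>0$, the limit superior in (12) is at most $\kappa(t)$ because $\mathcal A$ is closed. The set $\mathcal O=\{x\in\mathcal S:V_{\mathcal A}(x)<t/2\}$ is relatively open and contains $\mathcal A$. By (13),
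$$\ell_{\zeta+\xi}(\mathcal O\setminus\mathcal A)\le2m\,e^{tN+o(N)}/n\to0 .$$
So the limit inferior is at least $\mu_{\mathcal S,Q_t}(\mathcal O)\ge\kappa(t)$. This proves (12).

*Lower bound.* For any admissible design $X$, apply (12) to $\xi_X$:
$$\max_{\mathcal A}\sigma_X^2\ \ge\ \max_{\mathcal A}\sigma_{\zeta+\xi_X}^2\ \ge\ \frac{\rho^2\ell_{\zeta+\xi_X}(\mathcal A)}{(\zeta+\xi_X)(\mathcal A)}\ \ge\ \frac{\kappa(t)-o(1)}{1+2\delta}\cdot\frac{\rho^2D_n}n .$$

*Upper bound.* Lemma B.3 gives a measure $\xi$ on $\mathcal A$ of mass $(1-3\delta)n$. By (12), it satisfies
$$\max_{\mathcal A}\sigma_{\zeta+\xi}^2\le\frac{\kappa(t)+o(1)}{1-3\delta}\cdot\frac{\rho^2D_n}n .$$
Use Lemma B.8 to round $\xi+\zeta_{\mathcal A}$ within $\mathcal A$, and $\zeta_{\mathcal S}$ within $\mathcal S$. Variances grow by a factor of at most $1+o(1)$. The resulting design has at most $(1-\delta)n+O(N^d)\le n$ points, of which at most $\delta m+O(N^d)\le m$ lie outside $\mathcal A$. Letting $\delta\to0$ proves the formula for finite $t$.

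For $t=\infty$, apply the case $t=1$ with $\mathcal S$ replaced by $\mathcal A$. The constant is $\mu_{\mathcal A}(\mathcal A)=1$, which equals $\kappa(\infty)$ by the next paragraph.

*The threshold.* If $t\ge t^\star$, then $Q_t=V_{\mathcal A}$ on $\mathcal S$. A polynomial of degree at most $M$ satisfies $|q|\le e^{MV_{\mathcal A}}$ on $\mathcal S$ exactly when $|q|\le1$ on $\mathcal A$. So $V_{\mathcal S,Q_t}=V_{\mathcal A}$ and $\kappa(t)=1$.

Conversely, let $\kappa(t)=1$. Then $\mu_{\mathcal S,Q_t}$ is supported in $\mathcal A$, where $V_{\mathcal A}=0\le V_{\mathcal S,Q_t}$. Fact A.2 gives $V_{\mathcal A}\le V_{\mathcal S,Q_t}\le t$ on $\mathcal S$, so $t\ge t^\star$. Finally, $Q_0=0$ gives $\kappa(0)=\mu_{\mathcal S}(\mathcal A)$. ∎

### B.4 Proof of Theorem 3.2

For a box $\mathcal S$, let $\lambda=dP/d\mu_{\mathcal S}$. This function is continuous and positive on $\operatorname{int}\mathcal A$, and $b=\int\sqrt\lambda\,d\mu_{\mathcal S}$.

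**Lemma B.6 (Lower bound).** *Let $\mathcal S$ be a box, and let $h$ be continuous with compact support in $\operatorname{int}\mathcal A$. Uniformly over designs of size $n$,*
$$\frac{nU(X)}{\rho^2D_n}\ \ge\ 2\int h\sqrt\lambda\,d\mu_{\mathcal S}-\frac1n\sum_{x\in X}h(x)^2-o(1).$$

*Proof.* Let $M=\lfloor N\rfloor$, and let $K_M$ be the reproducing kernel of $\Pi_M$ in $L^2(\mu_{\mathcal S})$. For $a\in\operatorname{int}\mathcal A$, put
$$g_a(x)=\frac{\rho^2}n\,\frac{h(a)}{\sqrt{\lambda(a)}}\,\frac{v(x)}{v(a)}\,K_M(a,x).$$
By (3),
$$U(X)\ge\int\Big[2g_a(a)-\|g_a\|_{\mathcal H}^2-\rho^{-2}\sum_{x\in X}g_a(x)^2\Big]dP(a).$$
We estimate the three terms. By Lemma B.9(i),
$$\int g_a(a)\,dP=\frac{\rho^2D_n}n\Big(\int h\sqrt\lambda\,d\mu_{\mathcal S}+o(1)\Big).$$
By Lemma B.1(ii), Lemma B.9(i) and (6), $\|g_a\|_{\mathcal H}^2\le C^MM!/n^2=o(1/n)$. By Lemma B.9(ii) with $\varphi=h^2/v^2$, uniformly in $x\in\mathcal S$,
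$$\int g_a(x)^2\,dP(a)=\frac{\rho^4D_n}{n^2}\big(h(x)^2+o(1)\big).$$
Substituting these estimates proves the lemma. ∎

**Lemma B.7 (VTL competes with linear estimators).** *Let $\mathcal S$ be a box or $\mathbb R^d$. Fix $\delta,C_0>0$ and let $0<L_n=o(\sqrt n)$. Suppose that for each $n$ there are a probability measure $\pi$ on $\mathcal S$ and weights $w(a,x)$ such that:*

1. *$\pi\le C_0P+\pi'$ for a measure $\pi'$ of mass at most $\delta$;*
2. *$\iint w^2\,d\pi\,dP\le L_n$;*
3. *the residuals $e_a=k_a-\int w(a,x)k_x\,d\pi(x)$ satisfy $\beta_n:=\int\|e_a\|_{\mathcal H}^2\,dP=o(L_n/n)$.*

*Then VTL satisfies $U(X_n)\le(1+o(1))(\rho^2+\delta)L_n/n$.*

*Proof.* Write $U_j=U(X_j)$ and $\Delta_j=U_j-U_{j+1}$. Let $\Sigma_j=(I+T_{\xi_{X_j}})^{-1}$, so that the posterior covariance is $k_j(a,x)=\langle k_x,\Sigma_jk_a\rangle$. By the VTL rule,
$$\int k_j(a,x)^2\,dP(a)\le\Delta_j\big(\rho^2+\sigma_j^2(x)\big)\qquad\text{for all }x\in\mathcal S.$$
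We have $\sigma_j^2(a)=\int w(a,x)k_j(a,x)\,d\pi(x)+\langle e_a,\Sigma_jk_a\rangle$. Also $\|\Sigma_jk_a\|_{\mathcal H}^2\le\sigma_j^2(a)$, since $\Sigma_j\preceq I$. Integrating over $a$ and applying Cauchy–Schwarz gives
$$U_j\le\sqrt{L_n\Delta_j\nu_j}+\sqrt{\beta_nU_j},\qquad \nu_j:=\rho^2+\int\sigma_j^2\,d\pi .$$
We may assume $U_n\ge\rho^2L_n/n$, since otherwise the claim holds. Then $\beta_n=o(U_j)$ uniformly in $j\le n$, and so
$$\frac1{U_{j+1}}-\frac1{U_j}\ \ge\ \frac{\Delta_j}{U_j^2}\ \ge\ \frac{1-o(1)}{L_n\nu_j}.\tag{14}$$
Using $\nu_j\le\rho^2+1$ in (14) gives $U_j=O(L_n/j)$. For $j\ge\sqrt n$, condition 1 then yields $\nu_j\le\rho^2+C_0U_j+\delta=\rho^2+\delta+o(1)$. Summing (14) over $\sqrt n\le j<n$ completes the proof. ∎

Below, $\chi$ denotes a continuous cutoff with values in $[0,1]$ and compact support in $\operatorname{int}\mathcal A$. We write $\chi\uparrow1$ when it increases to the indicator of $\operatorname{int}\mathcal A$. Note that $\partial\mathcal A$ is Lebesgue-null.

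*Proof of Theorem 3.2. Lower bound.* Take $h=b\chi$ in Lemma B.6, use $h^2\le b^2$, and let $\chi\uparrow1$. This gives $\inf_XU(X)\ge(b^2-o(1))\rho^2D_n/n$.

*Upper bound.* Fix $\delta\in(0,1)$ and a continuous $\psi>0$ on $\mathcal S$ with $\int\psi\,dP=1$. Let $\zeta$ be a cover of $\mathcal S$ of mass $\delta n$, and set
$$\xi=(1-\delta)n\,\psi P+\zeta,\qquad\pi=\xi/n .$$
Condition 1 of Lemma B.7 holds. By (7), Proposition B.4 applies to $\xi$ with $Q=0$.

Put $e_a=(I+T_\xi)^{-1}k_a$ and $w(a,x)=\rho^{-2}n\,e_a(x)$. Since $k_a=e_a+T_\xi e_a$, these $e_a$ are the residuals of the weights $w$. Using $\mathcal E_\xi(e_a)=\sigma_\xi^2(a)$, we get
$$\iint w^2\,d\pi\,dP\le\frac n{\rho^2}\int\sigma_\xi^2\,dP\le\frac1{1-\delta}\int\frac{d\ell_\xi}\psi=\frac{(1+o(1))D_n}{1-\delta}\int\frac{d\mu_{\mathcal S}}\psi=:L_n .$$
Condition 3 holds as well, because
$$\beta_n\le\frac Cn\int\|e_a\|_{\mathcal H}^2\,d\xi(a)=\frac{C\rho^2}n\operatorname{tr}T_\xi(I+T_\xi)^{-2}=o(D_n/n).$$
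Apply Lemma B.7 and let $\delta\to0$. By homogeneity in $\psi$, every continuous $\psi>0$ satisfies
$$\limsup_n\frac{nU(X_n)}{\rho^2D_n}\le\int\psi\,dP\cdot\int\psi^{-1}\,d\mu_{\mathcal S}.$$
By almost-everywhere approximation, this extends to measurable $\psi$ with values in $[\epsilon,1/\epsilon]$. Take $\psi$ to be $\lambda^{-1/2}$ clipped to that interval. Both integrals are then at most $b+\epsilon$. Let $\epsilon\to0$.

*Limit distribution.* Let $\pi_\infty$ be a weak limit point of the empirical distributions, and let $\pi^\star=\sqrt\lambda\,\mu_{\mathcal S}/b$. For $\varphi\in C(\mathcal S)$ and $u\in\mathbb R$, take $h=b\chi(1+u\varphi)$ in Lemma B.6. Use the upper bound just proved and let $\chi\uparrow1$:
$$1\ \ge\ 2\int(1+u\varphi)\,d\pi^\star-\int(1+u\varphi)^2\,d\pi_\infty=1+2u\int\varphi\,d(\pi^\star-\pi_\infty)-O(u^2).$$
As $u$ may have either sign, $\pi_\infty=\pi^\star$. Since $\pi^\star(\operatorname{int}\mathcal A)=1$, only $o(n)$ samples lie outside $\mathcal A$. ∎

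### B.5 Proof of Theorem 3.3

*Step 1: the net almost determines $f$.* Let $M=\lfloor3N\rfloor$ and $\|g\|_{\mathcal H}\le1$. Write $g=vq+g^\perp$, where $\max_{\mathcal S}|g^\perp|\le n^{-3/2+o(1)}$. Markov's polynomial inequality, applied in each coordinate, gives $\max_{\mathcal B}\|\nabla(vq)\|\le CM^2\max_{\mathcal B}|vq|$. Since $M^2=o(\log^2n)$, we obtain
$$\max_{\mathcal B}|g|\le(1+o(1))\max_{\mathcal A_n\cap\mathcal B}|g|+n^{-3/2+o(1)}.\tag{15}$$
If $g$ vanishes on $\mathcal A_n$, then $\max_{\mathcal B}|q|\le n^{-3/2+o(1)}$. By (4) and (5), also $\max_{\mathcal S}|g|\le n^{-3/2+o(1)}$. The supremum of $g(x)^2$ over such $g$ is $\operatorname{Var}(f_x\mid f_{\mathcal A_n})$, which is therefore at most $n^{-3+o(1)}$ on $\mathcal S$.

For the run with horizon $n$, let $\xi_j$ be the counting measure of the first $j$ points. Put $\Phi_j=\Phi(\xi_j)$ and $s_j=\rho^{-2}\max_{\mathcal S}\sigma_j^2$. The ITL rule now gives, for large $n$,
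$$\Phi_{j+1}-\Phi_j=\log\big(1+\rho^{-2}\sigma_j^2(x_{j+1})\big)\ge\log(1+s_j)-n^{-2}.\tag{16}$$

*Step 2: rigidity applies.* The $s_j$ are non-increasing and at most $\rho^{-2}$. Moreover, $\Phi_j=O(\log^{d+1}n)$ for $j\le n$ (Srinivas et al., 2010, Theorem 5). Summing (16) gives $js_j=O(\log^{d+1}n)$.

Let $j_0=\lceil n/\log^{d+2}n\rceil$. Then (8) holds with $Q=0$, uniformly over $\xi_j$ with $j_0\le j\le n$. In this range $\ell_{\xi_j}(\mathcal S)=(1+o(1))D_n$, and (16) gives $\Phi_{j+1}-\Phi_j\ge s_j-o(1/n)$.

*Step 3: the exact constant.* Let $\Phi_j^\star$ be the maximum of $\Phi$ over measures of mass $j$ on $\mathcal S$, and let $G_j=\Phi_j^\star-\Phi_j\ge0$. By concavity,
$$G_j\le js_j-\ell_{\xi_j}(\mathcal S).\tag{17}$$
We have $\frac d{du}\Phi(u\xi)=\ell_{u\xi}(\mathcal S)/u$. Scaling down a maximizer of mass $j+1$ and applying Lemma B.2 therefore gives $\Phi_{j+1}^\star-\Phi_j^\star\le(1+o(1))D_n/j$. Hence, for $j_0\le j<n$,
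$$G_{j+1}\le G_j-s_j+(1+o(1))D_n/j.\tag{18}$$
Combining (17) and (18) yields $jG_{j+1}\le(j-1)G_j+o(D_n)$. Also $j_0G_{j_0}\le j_0^2s_{j_0}=o(n)$. Summing from $j_0$ shows that $G_j=o(D_n)$ uniformly for $n/2\le j\le n$.

Fix $\delta\in(0,1/2)$ and let $j_1=\lceil(1-\delta)n\rceil$. Summing (18) over $j_1\le j<n$ gives
$$(n-j_1)s_n\le G_{j_1}+(1+o(1))D_n(n-j_1)/j_1 .$$
Divide by $n-j_1$, let $n\to\infty$, and then let $\delta\to0$. We obtain $s_n\le(1+o(1))D_n/n$, which is the upper bound for all three quantities in the theorem.

*Step 4: lower bounds.* We have $\ell_{\xi_n}/D_n\le(1+o(1))\,\xi_n/n$, and both sides have mass $1+o(1)$. So $\ell_{\xi_n}/D_n-\xi_n/n\to0$ in total variation. By Proposition B.4, $\xi_n/n\to\mu_{\mathcal S}$ weakly. Since $\mu_{\mathcal S}(\operatorname{int}\mathcal B)>0$,
$$\max_{\mathcal B}\sigma_n^2\ \ge\ \frac{\rho^2\ell_{\xi_n}(\mathcal B)}{\xi_n(\mathcal B)}=(1-o(1))\frac{\rho^2D_n}n .$$
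By (3) and (15), the same bound holds for $\max_{\mathcal A_n}\sigma_n^2$. For $U$, take $h=\chi\sqrt\lambda$ in Lemma B.6. Its right-hand side tends to $\int(2\chi-\chi^2)\,dP$, which tends to $1$ as $\chi\uparrow1$. ∎

*The information capacity.* For $\mathcal A_n=\mathcal A$, the rule does not depend on the horizon, and Step 1 shows that $f_{\mathcal A}$ determines $f$ on $\mathcal S$. Thus $s_j\sim D_j/j$, and
$$\Phi_n=\sum_{j<n}\log(1+s_j)\sim\frac{D_n\log n}{d+1}.$$
Since $\Phi_n\le2\gamma_{\mathcal A,\mathcal S}(n)\le\Phi_n+G_n$, this gives the formula stated after Theorem 3.3.

### B.6 Proof of Theorem 3.4

Let $\Omega=\sqrt{2\log n}$ and $b_0=\int\sqrt p\,dx$, and fix $\delta\in(0,1)$. With $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$, we have
$$\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/\hat k\,d\omega,\qquad \hat k(\omega)=(2\pi)^{d/2}e^{-\|\omega\|^2/2}.$$
The number $E_n$ equals $(2\pi)^{-d}$ times the volume of the ball of radius $\Omega$.

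*Lower bound.* Let $\hat F$ be the indicator of the ball of radius $(1-\delta)\Omega$, and put $E'=(1-\delta)^dE_n$. Then $F(0)=\int F^2dx=E'$ and $\|F\|_{\mathcal H}^2\le E'n^{(1-\delta)^2}$.

In (3), use $g_a=\rho^2n^{-1}b_0\,p(a)^{-1/2}F(\cdot-a)$ for $a\in\mathcal A$. For every $x$ we have $\int g_a(x)^2dP(a)\le\rho^4b_0^2E'/n^2$. So every design of size $n$ satisfies
$$U(X)\ \ge\ \frac{2\rho^2b_0^2E'}n-o(1/n)-\frac{\rho^2b_0^2E'}n .$$

*Upper bound.* Choose a smooth even function $\theta:\mathbb R^d\to[0,1]$ that equals $1$ on the ball of radius $1+\delta$ and vanishes outside the ball of radius $1+2\delta$. Now let $\hat F(\omega)=\theta(\omega/\Omega)$, so that $\int F^2dx\le(1+2\delta)^dE_n$.

Let $\pi$ have a continuous positive probability density $\psi$ such that $\psi\ge(1-\delta)\sqrt p/b_0$ on $\mathcal A$ and $1/\psi$ grows at most polynomially. To construct it, extend $(1-\delta)\sqrt p/b_0$ to a continuous non-negative function supported in a thin neighborhood of $\mathcal A$, then add a multiple of $(1+\|x\|)^{-d-1}$. Condition 1 of Lemma B.7 holds because $p$ is bounded below on $\mathcal A$.

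Take $w(a,x)=F(a-x)/\psi(x)$. For a standard normal vector $Z$,
$$\|e_a\|_{\mathcal H}^2=(2\pi)^{-d}\int(1-\hat F)^2\,\hat k\,d\omega\le\mathbb P\big(\|Z\|>(1+\delta)\Omega\big)=o(1/n).$$
The density $F^2/\int F^2$ is a fixed Schwartz density rescaled to width $1/\Omega$. By dominated convergence,
$$\iint w^2\,d\pi\,dP=(1+o(1))\int F^2dx\int_{\mathcal A}\frac p\psi\,dx\le(1+o(1))\frac{(1+2\delta)^d}{1-\delta}\,b_0^2E_n=:L_n .$$
Apply Lemma B.7, and let $\delta\to0$ in both bounds. ∎

### B.7 Useful Facts

**Lemma B.8 (Rounding).** *For $i=1,2$, let $\xi_i$ be a measure of mass $m_i\le n$ on a compact subset $\mathcal K_i$ of the body $\mathcal S$. There are designs $Y_i\subseteq\mathcal K_i$ with $|Y_i|\le m_i+O(N^d)$ such that $\sigma_{Y_1\cup Y_2}^2\le(1+o(1))\,\sigma_{\xi_1+\xi_2}^2$ everywhere.*

*Proof.* Let $M=\lfloor2N\rfloor$. By Carathéodory's theorem, there is a measure $\xi_i'$ on $O(N^d)$ points of $\mathcal K_i$ with the same mass as $\xi_i$ and the same integrals of all functions in $v^2\Pi_{2M}$. Round its weights up to integers to obtain $Y_i$.

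Put $\xi=\xi_1+\xi_2$ and $\xi'=\xi_1'+\xi_2'$. For $g=vq+g^\perp$ as in Lemma B.1(i), the function $vq$ has the same norm in $L^2(\xi)$ and $L^2(\xi')$. Hence
$$\|g\|_{L^2(\xi)}\le\|g\|_{L^2(\xi')}+2\sqrt{2n}\,\max_{\mathcal S}|g^\perp|\le\|g\|_{L^2(\xi')}+o(1)\|g\|_{\mathcal H}.$$
Thus $\mathcal E_\xi\le(1+o(1))\mathcal E_{\xi'}$. Since $\xi'\le\xi_{Y_1\cup Y_2}$, the claim follows from (3). ∎

**Lemma B.9 (Chebyshev kernels).** *Let $\mathcal S$ be a box, and let $K_M$ be the reproducing kernel of $\Pi_M$ in $L^2(\mu_{\mathcal S})$.*

*(i) We have $|K_M|\le2^dJ_M$ on $\mathcal S^2$, and $K_M(x,x)/J_M\to1$ uniformly on compact subsets of $\operatorname{int}\mathcal S$.*

*(ii) If $\varphi$ is continuous with compact support in $\operatorname{int}\mathcal S$, then uniformly in $x\in\mathcal S$,*
$$J_M^{-1}\int\varphi(a)K_M(a,x)^2\,d\mu_{\mathcal S}(a)\to\varphi(x).$$

*Proof.* By an affine change of variables, take $\mathcal S=[-1,1]^d$ and write $x_i=\cos\vartheta_i$. An orthonormal basis of $\Pi_M$ is given by $c_\alpha(x)=\prod_{i:\alpha_i>0}\sqrt2\cos(\alpha_i\vartheta_i)$ for $|\alpha|\le M$. Each satisfies $c_\alpha^2\le2^d$, which bounds $K_M$.

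(i) Only $O(M^{d-1})$ indices have a zero coordinate. For the others, $c_\alpha^2=\prod_i(1+\cos2\alpha_i\vartheta_i)$. Expand this product. Each non-constant term contains a factor $\cos2\alpha_i\vartheta_i$, whose sum over any interval of integers $\alpha_i$ is at most $1/\sin\vartheta_i$ in absolute value. Summing over that coordinate first gives $K_M(x,x)=J_M+O(M^{d-1})$, locally uniformly in the interior.

(ii) Fix $x\in\mathcal S$. The polynomial $a\mapsto(a_i-x_i)K_M(a,x)$ has degree at most $M+1$. By the reproducing property, it is orthogonal to $\Pi_{M-1}$. Its remaining $O(M^{d-1})$ coefficients in the basis $(c_\alpha)$ are bounded, because $a_ic_\alpha(a)$ is a combination of at most two basis functions with bounded coefficients. Therefore, uniformly in $x$,
$$\int\|a-x\|^2K_M(a,x)^2\,d\mu_{\mathcal S}(a)=O(M^{d-1}).$$
For every $\epsilon>0$ we have $|\varphi(a)-\varphi(x)|\le\epsilon+C_\epsilon\|a-x\|^2$. Also $\int K_M(a,x)^2d\mu_{\mathcal S}(a)=K_M(x,x)\le2^dJ_M$. So the integral in (ii) equals $\varphi(x)K_M(x,x)+o(J_M)$, and part (i) completes the proof. ∎
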